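\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[Multiscale McKean-Vlasov systems with short-range interaction]{Averaging and nonlinear filtering for multiscale McKean-Vlasov stochastic systems with short-range interaction}
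\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qiao and Wei average a multiscale McKean-Vlasov system by freezing the slow position inside the nonlinear fast equation. It is now known that the resulting equation is in general not the limit of their system. We ask which systems it does describe. We let each particle see the fast states of the particles within a range $r$ of its slow position, so that $r=\infty$ is the usual mean-field interaction and $r=0$ is interaction through a conditional law. Assume Lipschitz coefficients, dissipative fast dynamics with bounded diffusion coefficient, and finite fourth moments. Let $\e$ be the ratio of the time scales and $\kappa\geq0$ the ellipticity constant of the slow noise. For $r+\kappa>0$ we prove that weak solutions exist, and that each of them follows the Qiao-Wei equation with mean square error $O(\e+r^2+\e^2/(r^2+\kappa\e))$. For fixed $\kappa$ this order is optimal in the worst case. Convergence for all such coefficients holds exactly when $r\to0$ and $(r+\kappa)/\e\to\infty$. For bounded Lipschitz sensors, the nonlinear filter converges at the corresponding rate in every $L^q$.
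\end{abstract}

\maketitle

\section{Introduction}

A McKean-Vlasov stochastic differential equation (SDE) describes one typical particle of a large population. In the classical theory \cite{Sz,Wa} the particle interacts with the whole population, and the coefficients depend on the law of the solution. In kinetic models it often interacts only with particles at the same place or nearby. The coefficients then depend on a conditional law, as in Bossy, Jabir and Talay \cite{BJT}, or on a local average, as in the alignment models studied by Shvydkoy \cite{Sh}.

For SDEs with a slow and a fast component, the averaging principle of Khasminskii \cite{Kh} gives a recipe for the limit: freeze the slow variable, find the equilibrium of the fast one, and average the slow drift against it. R\"ockner, Sun and Xie \cite{RSX} justified this recipe when the coefficients depend on the law of the slow component. Li and Xie \cite{LX} also allowed the law of the fast component and obtained the optimal strong order, for fast equations that do not contain the slow position. Zitridis \cite{Zi} studied homogenization when the laws are conditioned on a common noise.

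Qiao and Wei \cite{QW} (see also \cite{XLLM}) applied the recipe to the fully coupled system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X_t=b_1(X_t,\mu_t,Z_t,\nu_t)\dif t+\s_1(X_t,\mu_t)\dif B_t,\\[2pt]
\dif Z_t=\frac1\e b_2(X_t,\mu_t,Z_t,\nu_t)\dif t+\frac1{\sqrt\e}\s_2(X_t,\mu_t,Z_t,\nu_t)\dif W_t,\\[2pt]
(X_0,Z_0)=(\varrho,\xi),\qquad \mu_t=\sL(X_t),\qquad 0\leq t\leq T,
\end{array}\right.
\end{equation}
with $\nu_t=\sL(Z_t)$. Here $X_t\in\mR^n$, $Z_t\in\mR^m$, and $B,W$ are independent Brownian motions of dimensions $n,m$. (They evaluate $b_1$ at a second copy of the fast process, started from a point $z_0$. This makes no difference if $\xi=z_0$ or if $b_1$ does not depend on $z$.) Their frozen equation is the McKean-Vlasov SDE
\begin{equation}\label{frozen}
\dif Z^{x,\mu}_t=b_2\big(x,\mu,Z^{x,\mu}_t,\sL(Z^{x,\mu}_t)\big)\dif t+\s_2\big(x,\mu,Z^{x,\mu}_t,\sL(Z^{x,\mu}_t)\big)\dif W_t .
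\end{equation}
With its invariant measure $\eta^{x,\mu}$ they set $\bar b_1(x,\mu):=\int b_1(x,\mu,z,\eta^{x,\mu})\eta^{x,\mu}(\dif z)$ and form the average equation
\begin{equation}\label{ave}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\s_1(\bar X_t,\bar\mu_t)\dif B_t,\qquad \bar X_0=\varrho,\qquad\bar\mu_t=\sL(\bar X_t).
\end{equation}

In general \eqref{ave} is not the limit of this system. The law $\sL(Z_t)$ mixes the fast states belonging to all values of $X_t$, while \eqref{frozen} sees only one value. The correct limit, which uses a different frozen equation, was found by Hou, Li and Xie \cite{HLX} and by Aleksian and Ottobre \cite{AO}. The latter also point out that the two limits agree when the slow limit is deterministic. This leaves a question which, to our knowledge, has not been studied: \emph{for which interaction between the particles is \eqref{ave} the right equation?}

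In this paper we show that the answer is governed by the range of the interaction. Let $\phi_r$ be the density of $N(0,r^2I_n)$. For a probability measure $\gamma$ on $\mR^n\times\mR^m$ with first marginal $\mu$, and $0<r<\infty$, put
\begin{equation}\label{Nr}
N_r[\gamma](x)(\dif z):=\int_{\mR^n}\phi_r(x-y)\,\frac{\int\phi_r(y-x')\gamma(\dif x',\dif z)}{\int\phi_r(y-x')\mu(\dif x')}\,\dif y .
\end{equation}
This is the distribution of the fast states of the particles within distance about $r$ of $x$. It is the symmetric local average of \cite[Example 2.5]{Sh}, applied to distributions instead of velocities. Let $N_0[\gamma](x)$ be the conditional law of $z$ given $x$, and let $N_\infty[\gamma](x)$ be the second marginal of $\gamma$. We study \eqref{sys} with
\begin{equation}\label{nu}
\nu_t=N_r[\sL(X_t,Z_t)](X_t),\qquad r\in[0,\infty].
\end{equation}
Thus $r=\infty$ gives the system of \cite{QW}, and $r=0$ gives $\nu_t=\sL(Z_t\,|\,X_t)$.

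Suppose that the coefficients are Lipschitz, the fast equation is dissipative, $\s_2$ is bounded, the initial data have fourth moments, and $\s_1\s_1^*\geq\kappa I$ with $\kappa\geq0$ and $r+\kappa>0$. We prove that weak solutions exist and that all of them satisfy
\begin{equation}\label{intro}
\mE\sup_{t\leq T}|X_t-\bar X_t|^2\leq C\Big(\e+r^2+\frac{\e^2}{r^2+\kappa\e}\Big).
\end{equation}
For unbounded $\s_2$ the last term is replaced by a power of it. So the range must be short but, for degenerate slow noise, not too short: \eqref{ave} is valid in the window $\e\ll r\ll1$, and $r=\sqrt\e$ gives the classical strong order $1/2$. With elliptic slow noise the window extends down to $r=0$.

Next, Qiao and Wei use \eqref{ave} to build a reduced nonlinear filter from noisy observations of $X$. We show that, for bounded Lipschitz sensors and test functions, it approximates the true filter of \eqref{sys}, \eqref{nu} in every $L^q$, with error of the order of the square root of the bound in \eqref{intro}.

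Three things are new. First, \eqref{intro} covers interactions that become singular as $r\to0$, up to and including the conditional law. The map $\gamma\mapsto N_0[\gamma]$ is not weakly continuous, so the results of \cite{AO,HLX,LX}, which concern regular functions of the marginal laws, do not apply. Limits with local interaction have been studied for kinetic alignment equations \cite{CCJ,KV,Sh}. Those works use the energy or entropy of specific momentum-conserving operators and lead to Euler systems. Here the fast dynamics is any dissipative McKean-Vlasov SDE, its noise may be degenerate and depend on the local law, and no densities or derivatives are assumed. Second, the window is sharp. If $r$ and $\kappa$ are both $O(\e)$, particles can gather in clusters that never reach local equilibrium, and averaging fails. Moreover, for $\kappa=0$ each of the three terms in \eqref{intro} is attained. Third, we prove local equilibrium by an enlargement of filtration. Conditioning on the final slow position adds a drift to $W$. This drift has little energy near the final time, and the fast process forgets everything earlier.

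Several tools are borrowed. The relation between entropy and such drifts is due to F\"ollmer \cite{Fo}; see Ankirchner, Dereich and Imkeller \cite{ADI} for enlarged filtrations. Our construction of the drift by duality follows L\'eonard \cite{Le}. A Girsanov transformation that decouples slow and fast motions was used by Pepin \cite{Pe}, and the corrector in Lemma \ref{lem:fluct} is of the kind introduced by Kurtz \cite{Ku}. The existence proof uses the one-step Gaussian approximation of \cite{FP,DR} and an argument in the spirit of Goggin \cite{Go}. We do not prove uniqueness for $r<\infty$, and our results do not need it.

Section \ref{sec:pre} contains notations and assumptions, and Section \ref{sec:main} the main results. The four theorems are proved in Sections \ref{sec:ave}--\ref{sec:ex}.

Throughout, $\e\in(0,1]$, and $C,c$ are positive constants that may change from line to line. They depend only on $n,m,T$, the constants $L,p,\beta_1,\beta_2,M_0$ below, a bound for the coefficients at the origin, and $\sup\|\s_2\|$ when this is assumed finite. Except in Section \ref{sec:ex}, they do not depend on $\e,r,\kappa$ or on the solution.

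\section{Notations and assumptions}\label{sec:pre}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert-Schmidt norm and $\|\cdot\|_q$ for the norm of $L^q(\mP)$. The space $\cP_2(\mR^n)$ of probability measures with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$ carries the Wasserstein distance $\mW_2$. Laws and conditional laws under $\mP$ are denoted by $\sL(\cdot)$ and $\sL(\cdot\,|\,\cdot)$. The relative entropy $H$ satisfies
\begin{equation}\label{DV}
\int G\,\dif P\leq H(P|Q)+\log\int e^G\dif Q .
\end{equation}

The letter $U$ always denotes an $N(0,I_n)$ variable, defined on a product extension of the probability space and independent of everything else. If $\nu=N_r[\sL(X,Z)](X)$ and $0\leq r<\infty$, then \eqref{Nr} says that
\begin{equation}\label{rep}
\nu=\mE\big[\sL(Z\,|\,X+rU)\,\big|\,X\big],
\end{equation}
that is, $\nu$ is the average of $\sL(Z\,|\,X+rU)$ over $U$. Hence, for all $r\in[0,\infty]$ and $q\geq2$,
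\begin{equation}\label{jensen}
\mE\|\nu\|^q\leq\mE\int|z|^q\nu(\dif z)=\mE|Z|^q .
\end{equation}

\subsection{Assumptions}
We use the following conditions.

\medskip\noindent$(\mathbf H^1)$ The maps $b_1,b_2,\s_2$ on $\mR^n\times\cP_2(\mR^n)\times\mR^m\times\cP_2(\mR^m)$ and $\s_1$ on $\mR^n\times\cP_2(\mR^n)$ are Lipschitz with constant $L$.

\medskip\noindent$(\mathbf H^2)$ For some $p\geq1$ and $\beta_1>\beta_2\geq0$, and all $x,\mu,z_i,\nu_i$,
\begin{align*}
&2\langle z_1-z_2,b_2(x,\mu,z_1,\nu_1)-b_2(x,\mu,z_2,\nu_2)\rangle\\
&\quad+(2p+1)\|\s_2(x,\mu,z_1,\nu_1)-\s_2(x,\mu,z_2,\nu_2)\|^2\leq-\beta_1|z_1-z_2|^2+\beta_2\mW_2^2(\nu_1,\nu_2).
\end{align*}

\noindent$(\mathbf H^3)$ With the same $p$, $\mE|\varrho|^{2p+2}+\mE|\xi|^{2p+2}\leq M_0$.

\medskip\noindent$(\mathbf H_h)$ The sensor $h:\mR^n\times\cP_2(\mR^n)\to\mR^l$ is bounded and Lipschitz.

\medskip
These are the assumptions of \cite{QW}, except that a larger gap $\beta_1-\beta_2$ is required there. We also fix a number $\kappa\geq0$ such that $\s_1\s_1^*\geq\kappa I_n$ everywhere. This is no restriction, since $\kappa=0$ is allowed.

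By a \emph{solution} of \eqref{sys}, \eqref{nu} we mean a weak solution with the prescribed initial law. It consists of a filtered probability space $(\Omega,\sF,(\sF_t),\mP)$ satisfying the usual conditions, an $(\sF_t)$-Brownian motion $(B,W)$, a continuous adapted process $(X,Z)$ with $\mE\sup_{t\leq T}|(X_t,Z_t)|^{2p+2}<\infty$, and a progressively measurable $\nu$, such that \eqref{sys} holds and \eqref{nu} holds almost surely for each $t$.

\begin{remark}
By $(\mathbf H^1)$, $(\mathbf H^2)$ and Young's inequality, there are $a_1>a_2>0$ such that
\begin{equation}\label{M}
2\langle z,b_2(x,\mu,z,\nu)\rangle+(2p+1)\|\s_2(x,\mu,z,\nu)\|^2\leq-a_1|z|^2+a_2\|\nu\|^2+C(1+|x|^2+\|\mu\|^2)
\end{equation}
and, writing $b_2^i,\s_2^i$ for the values at $(x_i,\mu_i,z_i,\nu_i)$,
\begin{equation}\label{D}
\begin{split}
2\langle z_1-z_2,b_2^1-b_2^2\rangle+\|\s_2^1-\s_2^2\|^2\leq{}&-a_1|z_1-z_2|^2+a_2\mW_2^2(\nu_1,\nu_2)\\
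&+C\big(|x_1-x_2|^2+\mW_2^2(\mu_1,\mu_2)\big).
\end{split}
\end{equation}
One can take $a_1=(2\beta_1+\beta_2)/3$ and $a_2=(\beta_1+2\beta_2)/3$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{The averaging principle for short-range interaction}
By Lemma \ref{lem:frozen} below, \eqref{frozen} has a unique invariant measure $\eta^{x,\mu}$ in $\cP_2(\mR^m)$, and $\bar b_1$ is Lipschitz. So, given a solution of \eqref{sys}, \eqref{nu}, equation \eqref{ave} has a unique strong solution $\bar X$ with the same $\varrho$ and $B$. Set
$$
\cE:=\min\Big\{1,\ \e+r^2+\Big(\frac{\e^2}{r^2+\kappa\e}\Big)^{\vartheta}\Big\},\qquad
\vartheta:=\begin{cases}1&\text{if $\s_2$ is bounded,}\\ \frac p{p+1}&\text{otherwise.}\end{cases}
$$

\begin{theorem}\label{th:ave}
Assume $(\mathbf H^1)$--$(\mathbf H^3)$ and $r+\kappa>0$. Then every solution of \eqref{sys}, \eqref{nu} satisfies the local equilibrium estimate
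\begin{equation}\label{loceq}
\mE\,\mW_2^2(\nu_t,\eta^{X_t,\mu_t})\leq C(e^{-ct/\e}+\cE),\qquad0\leq t\leq T,
\end{equation}
and
\begin{equation}\label{rate}
\mE\sup_{t\leq T}|X_t-\bar X_t|^2\leq C\cE,\qquad\mE\sup_{t\leq T}|X_t-\bar X_t|^{2p}\leq C\cE^{1/p}.
\end{equation}
\end{theorem}

Theorem \ref{th:ave} is proved in Section \ref{sec:ave}.

\subsection{Sharpness of the rate and of the range}

\begin{theorem}\label{th:sharp}
Let $\s_1=\sqrt\kappa I_n$ with $0\leq\kappa\leq1$. In each case below there are $b_1,b_2$ and a constant $\s_2$, independent of $(\e,r,\kappa)$ and satisfying $(\mathbf H^1)$, $(\mathbf H^2)$ for every $p$, with the stated property. The initial laws are centered Gaussian, possibly degenerate, with variances at most $1$, and they depend on $(\e,r)$ only in (iii).

(i) For all $\e,r,\kappa$, the solution satisfies $\mE|X_T-\bar X_T|^2\geq c\e$.

(ii) For all $\e,r,\kappa$, some solution satisfies $\mE|X_T-\bar X_T|^2\geq c\min\{1,r^2\}$.

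(iii) For $\kappa=0$ and $\e\leq r\leq1$, some solution satisfies $\mE|X_T-\bar X_T|^2\geq c\e^2/r^2$.

(iv) Fix $K\geq1$, on which $b_1$ may depend. If $r\leq K\e$, $\kappa\leq K\e$ and $\e\leq T/(2K)$, then every solution satisfies $\mE|X_T-\bar X_T|^2\geq c_{K,T}>0$.
\end{theorem}

Hence, for bounded $\s_2$ and small $\e$, the worst-case mean square error has the exact order $\min\{1,\e+r^2+\e^2/r^2\}$ when $\kappa=0$, and $\min\{1,\e+r^2\}$ when $\kappa>0$ is fixed. When $\kappa$ tends to zero with $\e$ we do not claim that the order in \eqref{rate} is optimal, but the condition for convergence is.

\begin{corollary}\label{cor}
Let $\e_j\to0$, $r_j\in[0,\infty]$, $\kappa_j\in[0,1]$, $r_j+\kappa_j>0$, and take $\s_1=\sqrt{\kappa_j}I_n$ in \eqref{sys} and \eqref{ave}. The following are equivalent.

(a) For all dimensions, all fixed $b_1,b_2,\s_2$ and initial laws satisfying $(\mathbf H^1)$--$(\mathbf H^3)$, and every choice of solutions, $\mE\sup_{t\leq T}|X_t-\bar X_t|^2\to0$ as $j\to\infty$.

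(b) $r_j\to0$ and $(r_j+\kappa_j)/\e_j\to\infty$.
\end{corollary}

Theorem \ref{th:sharp} and Corollary \ref{cor} are proved in Section \ref{sec:sharp}.

\subsection{The reduced filter}
Let $V$ be an $l$-dimensional Brownian motion independent of $\sF_T$. We observe $Y_t=V_t+\int_0^th(X_s,\mu_s)\dif s$, and $(\sF^Y_t)$ is the completed filtration of $Y$. The nonlinear filter is $\pi_t(F):=\mE[F(X_t,\mu_t)\,|\,\sF_t^Y]$. Set
$$
\Lambda_t:=\exp\Big\{\int_0^t\langle h(X_s,\mu_s),\dif Y_s\rangle-\frac12\int_0^t|h(X_s,\mu_s)|^2\dif s\Big\},\qquad\dif\mP^*:=\Lambda_T^{-1}\dif\mP,
$$
and define $\bar\Lambda_t$ in the same way with $(\bar X_s,\bar\mu_s)$ in place of $(X_s,\mu_s)$. The reduced filter of \cite{QW} is
$$
\bar\pi_t(F):=\frac{\bar\rho_t(F)}{\bar\rho_t(1)},\qquad\bar\rho_t(F):=\mE^*[F(\bar X_t,\bar\mu_t)\bar\Lambda_t\,|\,\sF^Y_t].
$$

\begin{theorem}\label{th:filter}
Assume $(\mathbf H^1)$--$(\mathbf H^3)$, $(\mathbf H_h)$ and $r+\kappa>0$. For every $q\geq1$ there is a constant $C_{q,h}$ such that, for every solution and every $1$-Lipschitz $F:\mR^n\times\cP_2(\mR^n)\to[-1,1]$,
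$$
\sup_{t\leq T}\mE|\pi_t(F)-\bar\pi_t(F)|^q\leq C_{q,h}\,\cE^{q/2}.
$$
\end{theorem}

Theorem \ref{th:filter} is proved in Section \ref{sec:filter}.

\subsection{Existence of solutions}

\begin{theorem}\label{th:ex}
Assume $(\mathbf H^1)$, $(\mathbf H^3)$ for some $p\geq1$, and $r+\kappa>0$. Then \eqref{sys}, \eqref{nu} has a solution.
\end{theorem}

Theorem \ref{th:ex} is proved in Section \ref{sec:ex}, independently of the other results.

\section{Proof of Theorem \ref{th:ave}}\label{sec:ave}

We fix a solution and work under the assumptions of Theorem \ref{th:ave}. The proof has four parts. Subsection \ref{ss1} collects standard estimates. Subsection \ref{ss2} bounds the drift that $W$ acquires when we condition on $X_t+rU$. Subsection \ref{ss3} deduces \eqref{loceq}, and Subsection \ref{ss4} deduces \eqref{rate}.

\subsection{Some estimates for the system and the frozen equation}\label{ss1}
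For $s\leq t$ put
$$
\hat X_{s,t}:=X_s+\s_1(X_s,\mu_s)(B_t-B_s).
$$

\begin{lemma}\label{lem:mom}
We have $\mE\sup_{t\leq T}|X_t|^{2p+2}+\sup_{t\leq T}\mE|Z_t|^{2p+2}\leq C$ and, for $s\leq t$,
\begin{equation}\label{incr}
\mW_2(\mu_t,\mu_s)\leq\|X_t-X_s\|_2\leq C\sqrt{t-s},\qquad\|X_t-\hat X_{s,t}\|_2\leq C(t-s).
\end{equation}
\end{lemma}
\begin{proof}
By H\"older's inequality and \eqref{jensen}, $\mE|Z_t|^{2p}\|\nu_t\|^2\leq\mE|Z_t|^{2p+2}$. So It\^o's formula, \eqref{M} and Young's inequality give
$$
\frac{\dif}{\dif t}\mE|Z_t|^{2p+2}\leq-\frac c\e\mE|Z_t|^{2p+2}+\frac C\e\big(1+\mE|X_t|^{2p+2}\big).
$$
Thus $\mE|Z_t|^{2p+2}\leq C(1+\sup_{s\leq t}\mE|X_s|^{2p+2})$. Insert this and \eqref{jensen} in the slow equation. The BDG and Gronwall inequalities yield the moment bounds, and the first part of \eqref{incr} follows. Finally,
$$
\|X_t-\hat X_{s,t}\|_2^2\leq C(t-s)^2+2\int_s^t\mE\|\s_1(X_u,\mu_u)-\s_1(X_s,\mu_s)\|^2\dif u\leq C(t-s)^2 .\qedhere
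$$
\end{proof}

\begin{lemma}\label{lem:frozen}
Equation \eqref{frozen} has a unique invariant measure $\eta^{x,\mu}\in\cP_2(\mR^m)$, and
\begin{equation}\label{etalip}
\mW_2(\eta^{x,\mu},\eta^{x',\mu'})\leq C\big(|x-x'|+\mW_2(\mu,\mu')\big),\qquad\|\eta^{x,\mu}\|\leq C(1+|x|+\|\mu\|).
\end{equation}
In particular $\bar b_1$ is Lipschitz and $\mE\sup_{t\leq T}|\bar X_t|^{2p+2}\leq C$. Let $P_t^{x,\mu}$ be the law at time $t$ of the solution, started at $0$, of the classical SDE with coefficients $b_2(x,\mu,\cdot,\eta^{x,\mu})$ and $\s_2(x,\mu,\cdot,\eta^{x,\mu})$. Then for all $t\geq0$,
\begin{equation}\label{lin}
\mW_2^2(P_t^{x,\mu},\eta^{x,\mu})\leq e^{-a_1t}\|\eta^{x,\mu}\|^2,\qquad\int|z|^{2p+2}P_t^{x,\mu}(\dif z)\leq C(1+|x|+\|\mu\|)^{2p+2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ be the difference of two solutions of \eqref{frozen} with the same noise and with parameters $(x,\mu)$ and $(x',\mu')$. By \eqref{D},
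$$
\frac{\dif}{\dif t}\mE|\Delta_t|^2\leq-(a_1-a_2)\mE|\Delta_t|^2+C\big(|x-x'|^2+\mW_2^2(\mu,\mu')\big).
$$
For equal parameters this shows that the flow of laws is a strict contraction of $\cP_2(\mR^m)$, so it has a unique fixed point (cf.\ \cite[Theorem 3.1]{Wa}). Taking two stationary solutions and letting $t\to\infty$ gives the first bound in \eqref{etalip}. The second follows from \eqref{M} applied to a stationary solution. Such a solution also solves the classical SDE, so \eqref{D} gives the first bound in \eqref{lin}. The last bound follows from \eqref{M} and \eqref{etalip} as in Lemma \ref{lem:mom}.
\end{proof}

If $\cE=1$, these two lemmas already prove Theorem \ref{th:ave}. For the rest of the section we assume $\cE<1$, so that $r<1$.

\subsection{Some estimates for the conditioned noise}\label{ss2}

\begin{lemma}\label{lem:info}
Fix $t\in(0,T]$. Let $\zeta=X_t+rU$ and $\sH_u=\sF_u\vee\s(\zeta)$ for $0\leq u\leq t$. There is an $(\sH_u)$-predictable process $\alpha$ such that $W_u-\int_0^u\alpha_v\dif v$ is an $(\sH_u)$-Brownian motion on $[0,t]$, and
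\begin{equation}\label{info}
\mE\int_s^t|\alpha_u|^2\dif u\leq C\frac{(t-s)^2}{r^2+\kappa(t-s)},\qquad0\leq s<t.
\end{equation}
\end{lemma}
\begin{proof}
Take $s=s_0<\dots<s_N=t$ and bounded $\sF_{s_j}\otimes\mathscr B(\mR^n)$-measurable maps $\theta_j(\omega,y)\in\mR^m$. Put
$$
G(y):=\sum_{j<N}\Big(\langle\theta_j(y),W_{s_{j+1}}-W_{s_j}\rangle-\tfrac12|\theta_j(y)|^2(s_{j+1}-s_j)\Big).
$$
Then $|G(y)|$ is bounded by an integrable variable that does not depend on $y$.

We use the following observation twice. Suppose that under a probability $\mQ$ the pair $(B',W)$ is an $(\sF_u)$-Brownian motion and $U$ is independent of $\sF_T$. Then $W$ is a $\mQ$-Brownian motion in the filtration $\sF_u\vee\s(B',U)$. Consequently
\begin{equation}\label{expo}
\mE^{\mQ}e^{G(\zeta')}=1\quad\text{for every $\sF_s\vee\s(B',U)$-measurable $\zeta'$.}
\end{equation}

\textbf{Step 1.} We bound $\mE G(\zeta)$ when $r>0$.

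Let $\zeta'=\hat X_{s,t}+rU$. Given $\sF_T$, the variables $\zeta$ and $\zeta'$ are Gaussian with covariance $r^2I_n$ and means $X_t$ and $\hat X_{s,t}$. By \eqref{DV},
$$
\mE[G(\zeta)\,|\,\sF_T]\leq\frac{|X_t-\hat X_{s,t}|^2}{2r^2}+\log\mE[e^{G(\zeta')}\,|\,\sF_T].
$$
Take expectations, and use Jensen's inequality, \eqref{expo} with $(\mQ,B')=(\mP,B)$, and \eqref{incr}. We get $\mE G(\zeta)\leq C(t-s)^2/r^2$.

\textbf{Step 2.} We bound $\mE G(\zeta)$ when $\kappa>0$.

Let $f_u=\s_1(X_u,\mu_u)^{-1}b_1(X_u,\mu_u,Z_u,\nu_u)$, so that $\mE|f_u|^2\leq C/\kappa$. Define
\begin{gather*}
\tau_k=t\wedge\inf\Big\{u\geq s:\int_s^u|f_v|^2\dif v\geq k\Big\},\qquad B'_u=B_u+\int_0^uf_v1_{(s,\tau_k]}(v)\dif v,\\
\frac{\dif\mQ_k}{\dif\mP}=\exp\Big\{-\int_s^{\tau_k}\langle f_v,\dif B_v\rangle-\frac12\int_s^{\tau_k}|f_v|^2\dif v\Big\}.
\end{gather*}
By Girsanov's theorem $(B',W)$ is an $(\sF_u)$-Brownian motion under $\mQ_k$. Keeping the deterministic flow $(\mu_u)$ unchanged, let $X'$ be the strong solution on $[s,t]$ of
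$$
\dif X'_u=\s_1(X'_u,\mu_u)\dif B'_u,\qquad X'_s=X_s .
$$
Then $\zeta_k:=X'_t+rU$ is $\sF_s\vee\s(B',U)$-measurable up to null sets. By \eqref{DV} and \eqref{expo},
$$
\mE G(\zeta_k)\leq H(\mP|\mQ_k)=\frac12\mE\int_s^{\tau_k}|f_v|^2\dif v\leq C\frac{t-s}\kappa .
$$
By pathwise uniqueness $X'=X$ on $[s,\tau_k]$. So $\zeta_k=\zeta$ on $\{\tau_k=t\}$, and the probability of this event tends to $1$. Hence $\mE G(\zeta)\leq C(t-s)/\kappa$.

\textbf{Step 3.} We construct $\alpha$.

Every bounded elementary $(\sH_u)$-predictable process $\theta$ on $(s,t]$ has the form $\sum_j\theta_j(\zeta)1_{(s_j,s_{j+1}]}$. Taking the better of the two bounds above, we obtain for all such $\theta$
\begin{equation}\label{dual}
\mE\int_s^t\langle\theta_u,\dif W_u\rangle-\frac12\mE\int_s^t|\theta_u|^2\dif u\leq J(s):=C\frac{(t-s)^2}{r^2+\kappa(t-s)} ,
\end{equation}
where the first integral is a finite sum. Take $s=0$ and replace $\theta$ by its real multiples. This shows that the linear functional $\theta\mapsto\mE\int_0^t\langle\theta_u,\dif W_u\rangle$ has norm at most $\sqrt{2J(0)}$ in $L^2(\dif u\otimes\mP)$. By the Riesz theorem it equals $\mE\int_0^t\langle\theta_u,\alpha_u\rangle\dif u$ for a square integrable predictable $\alpha$. Therefore $W-\int_0^\cdot\alpha_v\dif v$ is a continuous $(\sH_u)$-martingale. It has the same quadratic variation as $W$, so it is a Brownian motion by L\'evy's theorem. Finally let $\theta\to\alpha1_{(s,t]}$ in \eqref{dual}. This gives $\frac12\mE\int_s^t|\alpha_u|^2\dif u\leq J(s)$.
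\end{proof}

\subsection{Local equilibrium}\label{ss3}
Put $D(t):=\mE\,\mW_2^2(\nu_t,\eta^{X_t,\mu_t})$, which is bounded by Lemmas \ref{lem:mom} and \ref{lem:frozen}. Fix numbers $a_3,a_4$ with $a_2<a_3<a_4<a_1$. The next lemma will be applied with two different filtrations.

\begin{lemma}\label{lem:comp}
Let $s\leq t$, and let $(\sH_u)_{s\leq u\leq t}$ be a filtration with $\sF_u\subset\sH_u$. Suppose that $\tilde W_u=W_u-W_s-\int_s^u\alpha_v\dif v$ is an $(\sH_u)$-Brownian motion, where $\alpha$ is predictable and square integrable. Let $\zeta$ be an $\mR^n$-valued variable with $\mE|\zeta|^{2p+2}\leq C$, and let $\sG$ be a $\s$-field with $\s(\zeta)\subset\sG\subset\sH_s$. Then
\begin{align*}
\mE\,\mW_2^2\big(\sL(Z_t\,|\,\sG),\eta^{X_t,\mu_t}\big)\leq{}&\frac{a_3}\e\int_s^te^{-a_4(t-u)/\e}D(u)\dif u\\
&+C\big(e^{-a_4(t-s)/\e}+\e+\|X_t-\zeta\|_2^2+A^\vartheta\big),
\end{align*}
where $A:=\int_s^te^{-a_4(t-u)/\e}\mE|\alpha_u|^2\dif u$.
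\end{lemma}
\begin{proof}
Write $\eta=\eta^{\zeta,\mu_t}$, and let $\tilde Z$ solve
$$
\dif\tilde Z_u=\frac1\e b_2(\zeta,\mu_t,\tilde Z_u,\eta)\dif u+\frac1{\sqrt\e}\s_2(\zeta,\mu_t,\tilde Z_u,\eta)\dif\tilde W_u,\qquad\tilde Z_s=0 .
$$
Since $\tilde W$ is independent of $\sH_s$, we have $\sL(\tilde Z_u\,|\,\sG)=P^{\zeta,\mu_t}_{(u-s)/\e}$. Put $\Delta=Z-\tilde Z$ and $\Sigma_u=\s_2(X_u,\mu_u,Z_u,\nu_u)$. By Lemma \ref{lem:mom}, \eqref{jensen} and \eqref{lin}, the moments of order $2p+2$ of $\Delta_u$ and $\Sigma_u$ are bounded by $C$.

Choose $\delta>0$ with $(1+\delta)^2a_2=a_3$. The conditional law of $(Z_t,\tilde Z_t)$ given $\sG$ is a coupling of $\sL(Z_t\,|\,\sG)$ and $P^{\zeta,\mu_t}_{(t-s)/\e}$. So the triangle inequality, \eqref{etalip} and \eqref{lin} give
\begin{equation}\label{tri}
\mE\,\mW_2^2\big(\sL(Z_t\,|\,\sG),\eta^{X_t,\mu_t}\big)\leq(1+\delta)\mE|\Delta_t|^2+C\big(e^{-a_1(t-s)/\e}+\|X_t-\zeta\|_2^2\big).
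\end{equation}

It remains to estimate $\Delta_t$. Approximating $\Sigma$ in $L^2(\dif u\otimes\mP)$ by elementary $(\sF_u)$-predictable processes, we see that $\int\Sigma\,\dif W=\int\Sigma\,\dif\tilde W+\int\Sigma\alpha\,\dif u$. We may thus apply It\^o's formula to $|\Delta|^2$ in the (augmented) filtration $(\sH_u)$. By \eqref{etalip} and \eqref{incr},
$$
\mE\,\mW_2^2(\nu_u,\eta)\leq(1+\delta)D(u)+C\big(t-u+\|X_t-\zeta\|_2^2\big).
$$
Together with \eqref{D} this yields, for almost every $u$,
\begin{equation}\label{ode}
\begin{split}
\frac{\dif}{\dif u}\mE|\Delta_u|^2\leq{}&-\frac{a_1}\e\mE|\Delta_u|^2+\frac{(1+\delta)a_2}\e D(u)+\frac C\e\big(t-u+\|X_t-\zeta\|_2^2\big)\\
&+\frac2{\sqrt\e}\mE\big[|\Delta_u|\,\|\Sigma_u\|\,|\alpha_u|\big].
\end{split}
\end{equation}
For any $R>0$,
$$
\mE|\Delta_u|^2\|\Sigma_u\|^2\leq R^2\mE|\Delta_u|^2+R^{2-2p}\mE|\Delta_u|^2\|\Sigma_u\|^{2p}\leq R^2\mE|\Delta_u|^2+CR^{2-2p}.
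$$
By the Cauchy-Schwarz and Young inequalities, the last term of \eqref{ode} is therefore at most
$$
\frac{a_1-a_4}\e\mE|\Delta_u|^2+CR^2\mE|\alpha_u|^2+\frac C\e R^{-2p}.
$$
Integrating \eqref{ode}, we obtain
\begin{align*}
\mE|\Delta_t|^2\leq{}&\frac{(1+\delta)a_2}\e\int_s^te^{-a_4(t-u)/\e}D(u)\dif u\\
&+C\big(e^{-a_4(t-s)/\e}+\e+\|X_t-\zeta\|_2^2+R^2A+R^{-2p}\big).
\end{align*}
In general we use $\inf_{R>0}(R^2A+R^{-2p})\leq2A^{p/(p+1)}$. If $\s_2$ is bounded, we take $R=\sup\|\s_2\|$, and the term $R^{-2p}$ does not arise. Now \eqref{tri} completes the proof.
\end{proof}

\begin{lemma}\label{lem:loceq}
We have $D(t)\leq C(e^{-(a_4-a_3)t/\e}+\cE)$ for $0\leq t\leq T$.
\end{lemma}
\begin{proof}
Fix $t>0$, and take $\zeta,(\sH_u),\alpha$ from Lemma \ref{lem:info}. By \eqref{rep} and the convexity of $\mW_2^2$,
$$
D(t)\leq\mE\,\mW_2^2\big(\sL(Z_t\,|\,\zeta),\eta^{X_t,\mu_t}\big).
$$
We apply Lemma \ref{lem:comp} with $s=0$ and $\sG=\s(\zeta)$. Here $\|X_t-\zeta\|_2^2=nr^2$. The right side of \eqref{info} increases with $t-s$, so Fubini's theorem gives
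$$
A=\int_0^\infty a_4e^{-a_4y}\,\mE\int_{(t-\e y)^+}^t|\alpha_u|^2\dif u\,\dif y\leq C\int_0^\infty e^{-a_4y}\frac{\e^2y^2}{r^2+\kappa\e y}\dif y\leq\frac{C\e^2}{r^2+\kappa\e}.
$$
In the last step we used $r^2+\kappa\e y\geq(y\wedge1)(r^2+\kappa\e)$. Hence, for all $t$,
$$
D(t)\leq\frac{a_3}\e\int_0^te^{-a_4(t-u)/\e}D(u)\dif u+C(e^{-a_4t/\e}+\cE).
$$
Since $a_3<a_4$, Gronwall's inequality for $e^{a_4t/\e}D(t)$ gives the result.
\end{proof}

\subsection{Some estimates for the slow drift}\label{ss4}
Put $g_t:=b_1(X_t,\mu_t,Z_t,\nu_t)-\bar b_1(X_t,\mu_t)$, and note that $\|g_t\|_2\leq C$.

\begin{lemma}\label{lem:fluct}
We have $\mE\sup_{t\leq T}\big|\int_0^tg_u\dif u\big|^2\leq C\cE$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} We show that for $s\leq t$,
\begin{equation}\label{cond}
\|\mE[g_t\,|\,\sF_s]\|_2\leq C\big(e^{-c(t-s)/\e}+(t-s)+\sqrt\cE\big).
\end{equation}

Apply Lemma \ref{lem:comp} with $\sH_u=\sF_u\vee\s(B)$, $\alpha=0$, $\zeta=\hat X_{s,t}$ and $\sG=\sH_s$. By Lemma \ref{lem:loceq}, \eqref{incr} and \eqref{etalip}, the $L^2$ norm of $\mW_2(\sL(Z_t\,|\,\sH_s),\eta^{\zeta,\mu_t})$ is bounded by the right side of \eqref{cond}. Let
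$$
\hat g:=b_1(\zeta,\mu_t,Z_t,\eta^{\zeta,\mu_t})-\bar b_1(\zeta,\mu_t).
$$
As $\zeta$ is $\sH_s$-measurable, the definition of $\bar b_1$ gives $|\mE[\hat g\,|\,\sH_s]|\leq L\,\mW_2(\sL(Z_t\,|\,\sH_s),\eta^{\zeta,\mu_t})$. Moreover $\|g_t-\hat g\|_2\leq C(\sqrt{D(t)}+t-s)$. Since $\sF_s\subset\sH_s$, \eqref{cond} follows.

\textbf{Step 2.} We introduce a corrector.

Let $\Phi$ be the c\`adl\`ag version of
$$
\Phi_s:=\mE\Big[\int_s^Te^{-(t-s)/\sqrt\e}g_t\dif t\,\Big|\,\sF_s\Big].
$$
By \eqref{cond} and $\e\leq\cE$,
\begin{equation}\label{Phi}
\|\Phi_s\|_2\leq C(\e+\sqrt{\e\cE})\leq C\sqrt{\e\cE}\leq C\cE .
\end{equation}
The process $e^{-s/\sqrt\e}\Phi_s+\int_0^se^{-t/\sqrt\e}g_t\dif t$ is a square integrable martingale. Hence $\mE\sup_s|\Phi_s|^2<\infty$, and
\begin{equation}\label{decomp}
\int_0^tg_u\dif u=\Phi_0-\Phi_t+\frac1{\sqrt\e}\int_0^t\Phi_u\dif u+M_t
\end{equation}
for a square integrable martingale $M$ with $M_0=0$. Write $[M]$ for the trace of its quadratic variation. Since $\Phi_T=0$, It\^o's formula gives
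$$
|\Phi_s|^2+[M]_T-[M]_s+\frac2{\sqrt\e}\int_s^T|\Phi_u|^2\dif u=2\int_s^T\langle\Phi_u,g_u\rangle\dif u-2\int_s^T\langle\Phi_{u-},\dif M_u\rangle .
$$
By \eqref{Phi}, $\mE\int_0^T|\Phi_u||g_u|\dif u\leq C\cE$. Taking expectations at $s=0$, we get $\mE[M]_T\leq C\cE$. The BDG inequality then yields
$$
\mE\sup_s|\Phi_s|^2\leq C\cE+C\,\mE\Big[\sup_s|\Phi_s|\,[M]_T^{1/2}\Big]\leq C\cE+\frac12\mE\sup_s|\Phi_s|^2 .
$$
By these bounds, \eqref{Phi} and Doob's inequality, the supremum of each term on the right of \eqref{decomp} has $L^2$ norm at most $C\sqrt\cE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ave}]
Estimate \eqref{loceq} is Lemma \ref{lem:loceq}. Next,
$$
X_t-\bar X_t=\int_0^tg_u\dif u+\int_0^t\big(\bar b_1(X_u,\mu_u)-\bar b_1(\bar X_u,\bar\mu_u)\big)\dif u+\int_0^t\big(\s_1(X_u,\mu_u)-\s_1(\bar X_u,\bar\mu_u)\big)\dif B_u .
$$
As $\bar b_1$ and $\s_1$ are Lipschitz, Lemma \ref{lem:fluct} and the BDG and Gronwall inequalities give the first bound in \eqref{rate}. For $S=\sup_{t\leq T}|X_t-\bar X_t|$, H\"older's inequality gives $\mE S^{2p}\leq(\mE S^2)^{1/p}(\mE S^{2p+2})^{1-1/p}$. Lemmas \ref{lem:mom} and \ref{lem:frozen} now give the second bound.
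\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{sec:sharp}

For $\nu\in\cP_2(\mR^m)$ let $\mathsf m_i(\nu)$ and $\mathsf s_i(\nu)$ be the mean and the standard deviation of the $i$-th coordinate. Both are $1$-Lipschitz for $\mW_2$. In all four examples $\bar b_1=0$, so $\bar X_t=\varrho+\sqrt\kappa B_t$. We first compute the local law in the Gaussian case.

\begin{lemma}\label{lem:gauss}
Let $(X^1,Z)$ be centered Gaussian and independent of the other coordinates of $X$. Put $v=\mE(X^1)^2>0$, $\chi_i=\mE X^1Z^i$, $w_i=\mE(Z^i)^2$ and $\nu=N_r[\sL(X,Z)](X)$, where $0\leq r<\infty$. Then
$$
\mathsf m_i(\nu)=\frac{\chi_iX^1}{v+r^2},\qquad\mathsf s_i(\nu)^2=w_i-\frac{\chi_i^2v}{(v+r^2)^2}\geq\frac{w_ir^2}{v+r^2}.
$$
In particular $\mathsf s_i(\nu)$ is deterministic.
\end{lemma}
\begin{proof}
Given $X+rU$, the variable $Z^i$ is Gaussian with mean $\chi_i(X^1+rU^1)/(v+r^2)$ and variance $w_i-\chi_i^2/(v+r^2)$. Averaging over $U$ gives the stated mean and adds $\chi_i^2r^2/(v+r^2)^2$ to the variance. The inequality follows from $\chi_i^2\leq vw_i$.
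\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\textbf{Step 1.} We prove (i), which is classical.

Take $n=m=1$, $b_1=z$, $b_2=-z$, $\s_2=\sqrt2$, $\varrho=0$ and $\xi\sim N(0,1)$. Then $\mE Z_sZ_t=e^{-|t-s|/\e}$, so
$$
\mE|X_T-\bar X_T|^2=\mE\Big|\int_0^TZ_t\dif t\Big|^2=2\e\int_0^T(1-e^{-t/\e})\dif t\geq c\e .
$$

\textbf{Step 2.} We prove (ii).

Take $n=2$, $m=1$, any $\beta>0$, and
$$
b_1=(0,\mathsf s_1(\nu)),\qquad b_2=\beta(x_1-z),\qquad\s_2=0,\qquad\xi\sim N(0,1),\qquad\varrho=(\xi,0).
$$
Here $\eta^{x,\mu}=\delta_{x_1}$. We have $X_t^1=\xi+\sqrt\kappa B^1_t$, and $Z_t$ is $\xi$ plus a linear functional of $B^1$. So $(X^1_t,Z_t)$ is centered Gaussian with $1\leq v\leq1+\kappa T$ and $w_1\geq1$. For $r<\infty$ let $\mathsf s(t)$ be the standard deviation given by Lemma \ref{lem:gauss}, and for $r=\infty$ let $\mathsf s(t)=\sqrt{w_1}$. Put $X_t^2=\sqrt\kappa B_t^2+\int_0^t\mathsf s(u)\dif u$. This process is independent of $(X^1,Z)$, so we have a solution. It satisfies
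$$
X_T^2-\bar X_T^2=\int_0^T\mathsf s(t)\dif t\geq\frac{Tr}{\sqrt{1+\kappa T+r^2}},
$$
where the right side is read as $T$ for $r=\infty$.

\textbf{Step 3.} We prove (iii), using a stationary cluster of width $r$.

Take $n=m=2$, $\kappa=0$ and
$$
b_1=\big(z_1-2\mathsf m_1(\nu),\ \mathsf s_2(\nu)\big),\qquad b_2=\big(-z_1,\ \tfrac12\mathsf m_1(\nu)-z_2\big),\qquad\s_2=\mathrm{diag}(\sqrt2,0).
$$
Then $(\mathbf H^2)$ holds with $\beta_1=\frac32$ and $\beta_2=\frac12$, and $\eta^{x,\mu}=N(0,1)\otimes\delta_0$. Let $\lambda\in(0,1)$ solve $\lambda(1+\lambda)=\e^2/r^2$. Let $(X^1,Z^1,Z^2)$ be the stationary Gaussian solution of the stable linear system
\begin{gather*}
\dif X^1_t=\Big(Z^1_t-\frac\lambda\e X^1_t\Big)\dif t,\qquad\dif Z^1_t=-\frac1\e Z^1_t\dif t+\sqrt{\frac2\e}\,\dif W^1_t,\\
\dif Z^2_t=\frac1\e\Big(\frac\lambda{4\e}X^1_t-Z^2_t\Big)\dif t .
\end{gather*}
Setting the time derivatives of the second moments to zero, we find
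$$
w_1=1,\qquad\chi_1=\frac\e{1+\lambda},\qquad v=\frac{\e\chi_1}\lambda=r^2,\qquad\mE Z^1Z^2=\frac{\lambda\chi_1}{8\e}\geq0,
$$
and
$$
\chi_2=\frac\e{1+\lambda}\Big(\mE Z^1Z^2+\frac{\lambda r^2}{4\e^2}\Big)\geq\frac\e{4(1+\lambda)^2}\geq\frac\e{16}.
$$
Also $w_2\leq(\lambda r/4\e)^2\leq1$, because $Z^2$ is an average of past values of $\lambda X^1/(4\e)$. For any deterministic $X^2$, Lemma \ref{lem:gauss} gives
$$
\mathsf m_1(\nu_t)=\frac{\chi_1}{2r^2}X^1_t=\frac\lambda{2\e}X^1_t,\qquad\mathsf s_2(\nu_t)^2\geq\frac{w_2}2\geq\frac{\chi_2^2}{2v}\geq\frac{\e^2}{512\,r^2},
$$
and $\mathsf s_2(\nu_t)$ equals a constant $\mathsf s$. With $X_t^2=\mathsf st$ we therefore have a solution of \eqref{sys}, \eqref{nu}. Since $\bar X^2=0$, its error is at least $\mathsf sT$.

\textbf{Step 4.} We prove (iv).

Take $n=2$, $m=1$ and
$$
b_1=\big(z-(K+1)\mathsf m_1(\nu),\ |\mathsf m_1(\nu)|\big),\qquad b_2=-z,\qquad\s_2=\sqrt2,\qquad\varrho=0,\qquad\xi\sim N(0,1).
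$$
Here $\eta^{x,\mu}=N(0,1)$. Consider any solution. Then $Z_t\sim N(0,1)$ for all $t$. Put
$$
f_t=\mE[Z_t\,|\,X_t+rU],\qquad G_t=\mE f_t^2\leq1,\qquad\mathsf m_t=\mathsf m_1(\nu_t),
$$
and let $v_t=\mE(X^1_t)^2$ and $\chi_t=\mE X_t^1Z_t$. By \eqref{rep}, $\mathsf m_t$ is the average of $f_t$ over $U$. Hence $\mE\mathsf m_t^2\leq1$, $\mE\mathsf m_tZ_t=\mE f_tZ_t=G_t$, and
$$
\mE\mathsf m_tX^1_t=\mE f_t(X_t^1+rU^1)-r\mE f_tU^1=\chi_t-r\mE f_tU^1\geq\chi_t-r\sqrt{G_t}.
$$
It\^o's formula now gives, for almost every $t$,
$$
\dot\chi_t=1-(K+1)G_t-\frac{\chi_t}\e,\qquad\dot v_t\leq-2K\chi_t+2(K+1)r\sqrt{G_t}+\kappa .
$$
Let $\Psi_t=\mE(X_t^1-K\e Z_t)^2=v_t-2K\e\chi_t+K^2\e^2$. The terms containing $\chi_t$ cancel in the resulting bound for $\dot\Psi_t$. Using $r,\kappa\leq K\e$ and $G_t\leq\sqrt{G_t}$, we get
$$
\dot\Psi_t\leq\kappa-2K\e+2(K+1)\big(r\sqrt{G_t}+K\e G_t\big)\leq K\e\big(4(K+1)\sqrt{G_t}-1\big).
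$$
Since $\Psi_0=K^2\e^2$ and $\Psi_T\geq0$, it follows that
$$
\int_0^T\sqrt{G_t}\,\dif t\geq\frac{T-K\e}{4(K+1)}\geq\frac T{8(K+1)}.
$$
By the Cauchy-Schwarz inequality, $G_t^2=(\mE\mathsf m_tZ_t)^2\leq\mE|\mathsf m_t|\cdot\mE|\mathsf m_t|Z_t^2\leq\sqrt3\,\mE|\mathsf m_t|$. Jensen's inequality then yields
$$
\mE(X_T^2-\bar X^2_T)=\int_0^T\mE|\mathsf m_t|\dif t\geq\frac{T}{\sqrt3\,(8(K+1))^4},
$$
where $X^2$ and $\bar X^2$ again denote second coordinates. This proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\e^2/(r^2+\kappa\e)=((r/\e)^2+\kappa/\e)^{-1}$, condition (b) says that $\cE\to0$. So (b) implies (a) by Theorem \ref{th:ave}. If $r_j\not\to0$, then (a) fails by Theorem \ref{th:sharp}(ii). If $(r_j+\kappa_j)/\e_j\leq K$ along a subsequence, then (a) fails by Theorem \ref{th:sharp}(iv) and Theorem \ref{th:ex}.
\end{proof}

\begin{remark}
Steps 1 and 2 work for any fixed $\kappa$, with $c$ depending on $\kappa$. For small $\beta$ the example of Step 2 also meets the stronger dissipativity condition of \cite{QW}. With $r=\infty$ it is thus a counterexample to \cite[Theorem 3.1]{QW} as stated for the system \eqref{sys}, in agreement with \cite{AO,HLX}.
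\end{remark}

\section{Proof of Theorem \ref{th:filter}}\label{sec:filter}

In this section constants may also depend on $h$. Under $\mP^*$ the process $Y$ is a Brownian motion independent of $\sF_T$, and $\mP^*=\mP$ on $\sF_T$. Put $\rho_t(F)=\mE^*[F(X_t,\mu_t)\Lambda_t\,|\,\sF_t^Y]$. The Kallianpur-Striebel formula $\pi_t(F)=\rho_t(F)/\rho_t(1)$ gives, as in \cite{QW},
\begin{equation}\label{KS}
\pi_t(F)-\bar\pi_t(F)=\frac{\rho_t(F)-\bar\rho_t(F)-\pi_t(F)\big(\rho_t(1)-\bar\rho_t(1)\big)}{\bar\rho_t(1)}.
\end{equation}

Let $S=\sup_{t\leq T}(|X_t-\bar X_t|+\mW_2(\mu_t,\bar\mu_t))$. By Theorem \ref{th:ave}, $\mE S\leq C\sqrt\cE$. Under $\mP^*$ and given $\sF_T$, the variables $\log\Lambda_t$ and $\log\bar\Lambda_t$ are jointly Gaussian. By $(\mathbf H_h)$ their means and variances are bounded, and the mean and standard deviation of their difference are at most $CS$ in absolute value. Using $|e^x-e^y|\leq(e^x+e^y)|x-y|$, we obtain for every $k\geq1$
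$$
\mE^*\Big[\big|F(X_t,\mu_t)\Lambda_t-F(\bar X_t,\bar\mu_t)\bar\Lambda_t\big|^k\,\Big|\,\sF_T\Big]^{1/k}\leq C_kS .
$$
Conditioning on $\sF_t^Y$ under $\mP^*$ amounts to integrating out the independent pair $(X,\bar X)$. So Minkowski's integral inequality gives
$$
\big(\mE^*|\rho_t(F)-\bar\rho_t(F)|^k\big)^{1/k}\leq C_k\mE S\leq C_k\sqrt\cE ,
$$
and this applies in particular to $F=1$. Moreover $\mE^*\Lambda_T^k\leq C_k$, and $\mE^*\bar\rho_t(1)^{-k}\leq\mE^*\bar\Lambda_t^{-k}\leq C_k$ by Jensen's inequality. Now write
$$
\mE|\pi_t(F)-\bar\pi_t(F)|^q=\mE^*\big[\Lambda_T|\pi_t(F)-\bar\pi_t(F)|^q\big].
$$
The theorem follows from \eqref{KS}, $|\pi_t(F)|\leq1$ and H\"older's inequality.\qed

\begin{remark}
For $\kappa=0$ the lower bounds of Theorem \ref{th:sharp} pass to the filter, whatever $h$ is. In each example the last coordinate $\bar X^n$ vanishes, and the lower bound was proved for $X_T^n$. For $F(x,\mu)=1\wedge(\int y_n^2\mu(\dif y))^{1/2}$ we then have $\pi_T(F)-\bar\pi_T(F)=1\wedge\|X^n_T\|_2$.
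\end{remark}

\section{Proof of Theorem \ref{th:ex}}\label{sec:ex}

For $r=\infty$ the system is a McKean-Vlasov SDE with Lipschitz coefficients, which has a unique strong solution \cite[Theorem 2.1]{Wa}. Let $r<\infty$. In this section constants may depend on $\e,r,\kappa$ and on the test function $\psi$ below, but not on $k$.

\textbf{Step 1.} We reduce the theorem to the convergence of local laws.

Let $t_k=\lfloor kt\rfloor/k$, and let $(X^k,Z^k)$ be the Euler scheme for \eqref{sys}, \eqref{nu} in which all four arguments of the coefficients at time $t$ are taken at time $t_k$. Write $\nu^k_t=N_r[\sL(X_t^k,Z_t^k)](X_t^k)$. By \eqref{jensen} and the BDG and Gronwall inequalities,
$$
\mE\sup_{t\leq T}|(X_t^k,Z_t^k)|^{2p+2}\leq C,\qquad\mE|(X^k_t,Z^k_t)-(X^k_s,Z^k_s)|^4\leq C|t-s|^2 .
$$
By tightness and Skorokhod's representation we may assume that, along a subsequence, the schemes and their driving noises $(X^k,Z^k,B^k,W^k)$ converge uniformly on $[0,T]$, almost surely and in $L^2$, to some $(X,Z,B,W)$. The limit has the required moments, and $(B,W)$ is a Brownian motion in the filtration generated by the limit. Define $\nu_t$ by \eqref{nu}, taking a jointly measurable version of the disintegration when $r=0$. We claim that
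\begin{equation}\label{claim}
\mE\,\mW_2^2(\nu^k_{t_k},\nu_t)\to0\qquad\text{for every }t\in(0,T].
\end{equation}
Given \eqref{claim}, the coefficients of the schemes converge in $L^2(\dif t\otimes\mP)$ to those of \eqref{sys}. Stochastic integrals converge in probability in $L^2(0,T)$ when the integrands converge in this sense and the Brownian motions converge uniformly \cite[Lemma 2.1]{DGT}. So the limit is a solution, and only \eqref{claim} remains to be proved.

\textbf{Step 2.} We prove a convergence in total variation.

Fix $t>0$, and put $\zeta^k=X^k_{t_k}+rU$ and $\zeta=X_t+rU$. For bounded Lipschitz $\psi$ define the signed measures
$$
\lambda^k_\psi(\dif y)=\mE[\psi(Z^k_{t_k});\zeta^k\in\dif y],\qquad\lambda_\psi(\dif y)=\mE[\psi(Z_t);\zeta\in\dif y].
$$
We show that $\|\lambda^k_\psi-\lambda_\psi\|_\TV\to0$. For $r>0$ this follows at once from
\begin{equation}\label{shift}
\|\phi_\ell(\cdot-x)-\phi_\ell(\cdot-x')\|_{L^1}\leq|x-x'|/\ell,\qquad\ell>0.
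\end{equation}

Let $r=0$, so that $\kappa>0$. Then $\lambda_\psi^k\to\lambda_\psi$ weakly, and by \eqref{shift} the sequence $\lambda_\psi^k*\phi_\ell$ converges in total variation for each $\ell>0$. It therefore suffices to show that
\begin{equation}\label{moll}
\|\lambda_\psi^k*\phi_{\ell_0}-\lambda_\psi^k\|_\TV\leq C\ell_0^{1/3}\qquad\text{whenever }0<\ell_0^{4/3}\leq t_k\wedge1 ,
\end{equation}
since this makes $(\lambda^k_\psi)$ a Cauchy sequence in total variation. Write $\tau=t_k$ and $s=\tau-\ell_0^{4/3}$, and let $\lambda(\dif y)=\mE[\psi(Z_s^k);X_\tau^k\in\dif y]$. Then $\|\lambda-\lambda^k_\psi\|_\TV\leq C\ell_0^{2/3}$. For $0<\ell\leq\ell_0$ put $\delta=\ell^{4/3}$ and
$$
\hat X=X^k_{\tau-\delta}+\s^k_{\tau-\delta}(B_\tau^k-B^k_{\tau-\delta}),\qquad\hat\lambda(\dif y)=\mE[\psi(Z_s^k);\hat X\in\dif y],
$$
where $\s_u^k$ is the slow diffusion coefficient of the scheme at time $u$. As in \eqref{incr}, $\mE|X_\tau^k-\hat X|\leq C\delta$. Indeed, if $\delta\leq1/k$ then $\s^k$ is constant on $[\tau-\delta,\tau)$, and otherwise the grid times involved differ by at most $2\delta$.

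By \eqref{shift}, $\|(\lambda-\hat\lambda)*\phi_\ell\|_\TV\leq C\delta/\ell$. Given the past up to time $\tau-\delta\geq s$, the variable $\hat X$ is Gaussian with covariance at least $\kappa\delta I_n$. Hence $\|\hat\lambda*\phi_\ell-\hat\lambda\|_\TV\leq C\ell/\sqrt\delta$. Both bounds also hold with $\phi_{\ell/2}$ in place of $\phi_\ell$, so
$$
\|\lambda*\phi_\ell-\lambda*\phi_{\ell/2}\|_\TV\leq C\big(\delta/\ell+\ell/\sqrt\delta\big)\leq C\ell^{1/3}.
$$
Summing over $\ell=2^{-j}\ell_0$, $j\geq0$, gives $\|\lambda*\phi_{\ell_0}-\lambda\|_\TV\leq C\ell_0^{1/3}$, and \eqref{moll} follows.

\textbf{Step 3.} We prove \eqref{claim}.

Let $f_k=\dif\lambda_\psi^k/\dif\lambda_1^k$ and $f=\dif\lambda_\psi/\dif\lambda_1$, both bounded by $\sup|\psi|$. By Step 2,
$$
\mE|f_k(\zeta^k)-f(\zeta^k)|=\|\lambda_\psi^k-f\lambda_1^k\|_\TV\leq\|\lambda^k_\psi-\lambda_\psi\|_\TV+\sup|\psi|\,\|\lambda_1^k-\lambda_1\|_\TV\to0 .
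$$
Also $\mE|f(\zeta^k)-f(\zeta)|\to0$. To see this, approximate $f$ in $L^1(\lambda_1)$ by bounded continuous functions, and use that $\zeta^k\to\zeta$ almost surely and $\lambda_1^k\to\lambda_1$ in total variation. By \eqref{rep}, the integrals $\int\psi\,\dif\nu^k_{t_k}$ and $\int\psi\,\dif\nu_t$ are the averages over $U$ of $f_k(\zeta^k)$ and $f(\zeta)$. So the first converges to the second in $L^1$.

Letting $\psi$ run through a countable convergence determining family, we see that $\nu^k_{t_k}\to\nu_t$ weakly, in probability. Thus their images under the projection onto the centered ball of radius $R$ converge in $\mE\,\mW_2^2$. By \eqref{jensen} with $q=4$, this projection changes each measure by at most $C/R^2$ in $\mE\,\mW_2^2$. Letting $R\to\infty$ proves \eqref{claim} and the theorem.\qed

\end{document}
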